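\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Def}{Definition}[section]
\newtheorem{Lem}[Def]{Lemma}
\newtheorem{Cor}[Def]{Corollary}
\newtheorem{theo}[Def]{Theorem}
\newtheorem{prop}[Def]{Proposition}
\newtheorem{Asp}[Def]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Eh}{\widehat{\mathbb{E}}}
\newcommand{\sd}{\mathbb{S}^{d-1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Adv}{\mathrm{Adv}}
\newcommand{\Lift}{\mathrm{Lift}}
\newcommand{\He}{\mathrm{He}}
\newcommand{\sgn}{\mathrm{sgn}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\title{On Certifiability of Global Optimality\\ for Two-Layer ReLU Neural Networks in Teacher-Student Setting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
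\maketitle

\begin{abstract}
Suppose that random inputs are labeled by a two-layer ReLU teacher with $m$ orthogonal neurons and positive weights. With polynomially many samples, the teacher is the global minimizer of weight-decay training in the limit of small regularization, and it can be found in polynomial time. We determine how long it takes to \emph{certify} that it is the global minimizer. In polynomial dimension the answer is $\exp(m^{1/3+o(1)})$. The upper bound is unconditional, and the lower bound assumes nearly exponential hardness of learning with errors (LWE). The lower bound extends to every teacher, with $m$ replaced by its stable rank. We also determine the trade-off between running time and the best certifiable lower bound on the optimum. Under the standard polynomial LWE assumption, we construct inputs indistinguishable from uniform on which no polynomial-time training method reaches the global minimum. For a teacher with balanced signs, every such method misses it by a factor $m^{1/2-\varepsilon}$. The main tools are hidden neurons steered by feedback, and a dual certificate that can be verified from moments.
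\end{abstract}

\section{Introduction}

A common explanation of feature learning in over-parameterized networks has two steps. The global minimizer of the regularized risk is the desired network, and training reaches the global minimizer. Akiyama and Suzuki \cite{AS} carried out both steps for a ReLU teacher with orthogonal neurons, positive weights and uniform inputs. They built a dual certificate which shows that, with polynomially many samples, the global minimizer tends to the teacher as the regularization vanishes. They also proved that a gradient method converges to the global minimizer on data satisfying certain non-degeneracy conditions. That theorem needs exponentially many student neurons. They asked whether fewer suffice, and noted that the tractability of the convex alternative, the Frank--Wolfe method of Bach \cite{Bach}, is unclear as well.

There are reasons to expect global optimality to be tractable on such data. The problem is convex over measures. The teacher can be found in polynomial time \cite{Zhong}, and the dual vector of \cite{AS} is the solution of a linear system. In sparse linear regression, these facts would already give a proof of optimality that a computer can check. For a network one step remains: the certificate has to be bounded over all possible neurons. The known general way to do so enumerates $n^{O(d)}$ activation patterns, where $n$ is the sample size and $d$ is the dimension \cite{PE}.

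In this paper we show that this step is intractable by any method, and we find its cost. Our contributions are as follows.
\begin{itemize}
\item Under nearly exponential hardness of LWE, certifying optimality of a teacher of stable rank $r$ on random inputs takes time $\exp(r^{1/3-o(1)})$, even if the teacher is known. Under the standard LWE assumption it takes superpolynomial time, so no polynomial-time convex relaxation is tight on these data.
\item We construct inputs, indistinguishable from uniform, on which no polynomial-time training method reaches the global minimum. Hence no efficiently checkable property of typical teacher data can imply global convergence with polynomial width and time. For balanced signs, the global minimizer on these inputs fails to recover the teacher, while efficient learners still recover it.
\item For every orthogonal teacher we give an unconditional algorithm that certifies exact optimality in time $d^{O(m^{1/3}\log^2m)}$. In time $\exp(m^\alpha)$ with $\alpha<1/3$ and $d\le\poly(m)$, it certifies a fraction $m^{(3\alpha-1)/2-o(1)}$ of the optimum. Both exponents match our lower bounds.
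\end{itemize}
These results do not say that gradient descent fails on truly uniform inputs. They say that when it succeeds there, global optimality of its output cannot be established efficiently from the data.

\subsection{Other Related Works}

\paragraph{Dual certificates and recovery}
Conditions for the recovery of planted neurons are given in \cite{WHCP,DBC}. They quantify over all activation patterns. Zhou and Ge \cite{ZG} use a population certificate to prove local convergence. Positive ReLU networks were recently shown to be learnable in fully polynomial time under Gaussian inputs \cite{Zheng,DDWZ}. Those algorithms do not certify a minimum of the regularized risk.

\paragraph{Complexity of convex training}
Regularized training is NP-hard to approximate within a small constant factor on worst-case data \cite{WP}. For Gaussian data with $n\asymp d$, a factor $O(\sqrt{\log n})$ is achievable \cite{KP}. We are not aware of an earlier lower bound, or an earlier subexponential algorithm, for certification on random teacher data. Our lower bound follows the scheme of computationally quiet planting, used for the restricted isometry property in \cite{WBP} and for constrained PCA in \cite{BKW}.

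\paragraph{LWE with Gaussian inputs}
Continuous LWE was introduced in \cite{BRST}, and our passage from LWE samples to Gaussian vectors adapts \cite{GVV}. Periodic ridge functions give hard learning problems in \cite{SZB,LZZ}, and the correlation of a ReLU with a periodic signal is used in \cite{DKR}. In those works the target is hard to learn. Here the target is known, and the hidden network must reproduce its labels exactly and at a lower cost.

\paragraph{Moment matching}
Checking empirical moments in order to control a non-smooth function is the method of testable learning \cite{RV,GKK}. We combine it with band-limited approximation \cite{Vaaler,KNW}. The additional difficulty is that an exact certificate tolerates no error at the teacher's neurons.

\subsection{Notations}
We write $\sigma(u)=\max\{u,0\}$ and $\|\nu\|$ for the total variation norm of a signed measure. The standard normal density is $\varphi$, and $\mu_0=\varphi(0)=\E\sigma(g)$ for $g\sim N(0,1)$. The probabilists' Hermite polynomials are $\He_k$, the standard basis is $(e_j)$, and $\|\cdot\|_{\psi_2}$ is the sub-Gaussian norm. The letters $c,C$ denote positive absolute constants that may change from line to line.

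\section{Problem Settings}

\paragraph{Teacher-Student Model}
A signed measure $\nu$ on $\sd$ defines the function $f(x;\nu)=\int\sigma(\inner{\theta}{x})\,d\nu(\theta)$. A finite network $\sum_ja_j\sigma(\inner{w_j}{x})$ is of this form. Its \emph{norm} $\|\nu\|$ is at most $\sum_j|a_j|\|w_j\|$, which is the least value of the weight decay $\frac12\sum_j(a_j^2+\|w_j\|^2)$ under rescaling of the neurons. The teacher is
\[
\nu^\circ=\sum_{j=1}^m a_j\delta_{\theta_j^\circ},\qquad f^\circ=f(\cdot\,;\nu^\circ),
\]
with distinct $\theta^\circ_j\in\sd$ and $a_{\min}:=\min_j|a_j|>0$. We observe $x_1,\dots,x_n\in\sd$ and $y_i=f^\circ(x_i)$. \emph{Uniform inputs} are independent samples from the uniform distribution on $\sd$.

The \emph{stable rank} of the teacher is $r=m/\|(\theta_1^\circ,\dots,\theta_m^\circ)\|_{\rm op}^2\le\min\{m,d\}$. An \emph{orthogonal} teacher has orthonormal directions, so $r=m$. Random directions give $r\asymp\min\{m,d\}$. A teacher is \emph{balanced} if it is orthogonal, $a_j=\pm1$ and $\sum_ja_j=0$.

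\paragraph{Regularized Empirical Risk}
We consider the objective of \cite{AS} and its limit problem as $\lambda\to0$:
\[
J_\lambda(\nu)=\frac1{2n}\sum_{i=1}^n(y_i-f(x_i;\nu))^2+\lambda\|\nu\|,\qquad
\OPT=\min\{\|\nu\|: f(x_i;\nu)=y_i\ \text{for all } i\}.
\]
Clearly $\min J_\lambda\le\lambda\,\OPT\le\lambda\|\nu^\circ\|$. For positive orthogonal teachers and polynomially many uniform inputs, $\OPT=\|\nu^\circ\|$ with high probability \cite[Proposition A.7]{AS}. Our proofs need only the following approximate version, proved in Appendix~\ref{app:aux}.

\begin{prop}\label{prop:honest}
For an orthogonal teacher with $a_j=\pm1$ and uniform inputs,
\[
\OPT\ge m\bigl(1-O_p(\sqrt{md/n})\bigr),\qquad \min J_\lambda\ge\lambda m\bigl(1-O_p(\sqrt{md/n}+\lambda d)\bigr).
\]
\end{prop}

\paragraph{Certification}
\begin{Def}
A \emph{certifier} is a randomized algorithm that receives the teacher and $x_1,\dots,x_n$, and returns a rational number $\mathsf c\in[0,1]$. It must satisfy $\OPT\ge\mathsf c\,\|\nu^\circ\|$ for all inputs $x_1,\dots,x_n$ and all coin tosses.
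\end{Def}
The value $\mathsf c=1$ proves that the teacher is a global minimizer. Any relaxation that bounds $\OPT$ from below gives a certifier, and so does any sound procedure for checking a dual certificate. Real numbers are read digit by digit, and the running time is at least $n$.

\section{Hardness of Global Optimality in the Teacher-Student Setting}

For each $N$, fix a modulus $q$ with $40(N+1)\le q\le\poly(N)$ and an efficiently samplable noise distribution on $\Z\cap[-q/40,q/40]$. An LWE sample with secret $s$ is $(u,\inner{s}{u}+\text{noise})\in\Z_q^N\times\Z_q$, where $u$ is uniform. Let $\Adv(N,T)$ be the largest advantage with which a circuit of size $T$ distinguishes independent LWE samples, with a common uniform secret $s\in\{\pm1\}^N$, from uniform samples.

\begin{Asp}[LWE]
We use one of the following hypotheses, for some choice of moduli and noise distributions.
\begin{itemize}
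\item[(P)] $\Adv(N,N^b)=N^{-\omega(1)}$ for every constant $b$.
\item[(E)] $\Adv(N,\exp(N^{b}))=N^{-\omega(1)}$ for every constant $b<1$.
\end{itemize}
\end{Asp}
Hypothesis (P) is standard. It follows from worst-case quantum hardness of lattice problems with polynomial approximation factors \cite{Regev,BLPRS,Mic}. Hypothesis (E) is consistent with known attacks, which take time $2^{O(N/\log\log N)}$ \cite{KF}. We use (E) only to obtain sharp exponents.

\subsection{Pseudo-Uniform Inputs}

All our lower bounds come from the following unconditional construction.

\begin{theo}\label{thm:plant}
Fix $\varepsilon>0$. Let the teacher have stable rank $r\ge r_0(\varepsilon)$, let $r^\varepsilon\le N\le r^{1/3-\varepsilon}$, and put $\Gamma=(N+1)\log^2N$. There is a random probability distribution $Q$ on $\sd$ such that $n\le e^N$ independent samples from $Q$ have the following properties.
\begin{enumerate}
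\item[(a)] A circuit of size $T$ distinguishes them from uniform inputs with advantage at most $r\,\Adv(N,(Tndm)^C)+e^{-N}$.
\item[(b)] With probability at least $1-e^{-N}$, we have $\OPT\le\|\nu^\circ\|-c\,a_{\min}r/\Gamma$.
\end{enumerate}
For a balanced teacher there is such a $Q$ with the bound in (b) replaced by $\OPT\le C\Gamma\sqrt{mN}$.
\end{theo}

\subsection{Main Result 1: Lower Bounds for Certification and Training}

\begin{theo}\label{thm:hard}
Consider any sequence of teachers with $r\to\infty$ and $m,d\le\poly(r)$, and uniform inputs. Fix $0<\alpha<1/3$ and $\varepsilon>0$. Under (E), a certifier with running time $\exp(r^\alpha)$ satisfies the following with probability $1-o(1)$:
\begin{enumerate}
\item $\mathsf c<1$;
\item $\mathsf c\le m^{(3\alpha-1)/2+\varepsilon}$, if the teachers are balanced.
\end{enumerate}
Under (P), the same holds for polynomial-time certifiers, with $\alpha=0$ in the second bound.
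\end{theo}

The construction also limits training methods that make no attempt at certification.

\begin{Cor}\label{cor:train}
Assume (P) and fix $0<\varepsilon<1/2$. Let the teacher be orthogonal with $a_j=\pm1$. Suppose that $m^{1+\varepsilon}d\le n\le\poly(m)$ and $2^{-m}\le\lambda\le m^{-\varepsilon}/d$. There is a random input distribution $Q$, indistinguishable from uniform in polynomial time, on which the output $\widehat\nu$ of any polynomial-time algorithm satisfies
\[
J_\lambda(\widehat\nu)\ge(1+m^{-\varepsilon})\min J_\lambda
\]
with probability $1-o(1)$ as $m\to\infty$. For a balanced teacher, the factor $1+m^{-\varepsilon}$ can be replaced by $m^{1/2-\varepsilon}$. In that case, with probability $1-o(1)$, every global minimizer $\nu^*$ satisfies
\[
\|\nu^*\|\le m^{1/2+\varepsilon},\qquad \|f(\cdot\,;\nu^*)-f^\circ\|_{L_2(\mathrm{Unif})}\ge c\,\|f^\circ\|_{L_2(\mathrm{Unif})}.
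\]
\end{Cor}

The proofs are in Appendix~\ref{app:hard}. To interpret the corollary, take any property that uniform teacher data have with high probability and that can be checked in polynomial time. Spectral bounds, moment conditions and conditioning of a tangent kernel are examples. Samples from $Q$ have the property too, so it cannot imply that a gradient method of polynomial width reaches the global minimum in polynomial time.

The event that a given efficient learner recovers the teacher is itself such a property. Hence a learner that recovers a balanced teacher from uniform inputs also recovers it from $Q$, where the global minimizer does not.

\paragraph{Proof Strategy: Hidden Neurons with Feedback}
LWE lets us confine a secret projection of a Gaussian vector to a lattice of spacing $\Gamma^{-1/2}$ without being noticed. We may shift the lattice separately for each sample. Because of the kink of $\sigma$, the shift moves the mean of the corresponding hidden neuron up or down by a relative amount of order $1/\Gamma$. Hidden neurons can therefore produce a given positive output slightly more cheaply than the teacher's neurons.

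To reproduce the labels, we give the hidden neurons geometrically decreasing weights and choose each shift to oppose the error accumulated so far, as in coding with feedback \cite{SK}. This works if the relative fluctuation of the labels is below $1/\Gamma\approx1/N$. Among $e^N$ samples that fluctuation is $\sqrt{N/r}$, which leads to the condition $N\ll r^{1/3}$.

\section{Certification in Subexponential Time}\label{sec:upper}

\subsection{Weighted Moment Test}
Let the teacher be orthogonal. Choose coordinates with $\theta_j^\circ=e_j$, and put $b_j=\sgn(a_j)$. Multiplying the inputs by positive numbers does not change the set of interpolating networks. We multiply them by independent $\chi_d$ variables, which turns uniform inputs into standard Gaussian vectors. Let $\Eh$ be the average over the rescaled sample and $\E$ the expectation over $z\sim N(0,I_d)$.

Fix an even integer $k$, and put $\tau=\sqrt{k/m}$ and $\delta=d^{-4k}$. Define two densities and a logarithmic cutoff by
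\[
L_\pm(z)=\prod_{j=1}^m\bigl(1\mp\tau b_j\He_4(z_j)+\tau^2\He_8(z_j)\bigr),\qquad
\chi(u)=\min\Bigl\{1,\max\Bigl\{0,\frac{\log(|u|/\delta^2)}{\log(1/\delta)}\Bigr\}\Bigr\}.
\]
Let $\bar\chi(z)=\prod_{j\le m}\chi(z_j)$ and $\omega_\pm=L_\pm\bar\chi$. Put $z^{(j)}=\sgn(z_j)z$ and $\Phi(z)=(z,z^{(1)},\dots,z^{(m)})\in\R^{(m+1)d}$. Let $\mathcal S$ be the set of powers of two in $[\delta^3,1]$. Let $\mathcal F$ consist of the functions
\[
z^{I},\qquad (z^{(j)})^{I},\qquad s^{-I_j}(z^{(j)})^{I}\,\one\{|z_j|\le s\},
\]
for multi-indices $|I|\le k$, $j\le m$ and $s\in\mathcal S$. The test checks three conditions.
\begin{itemize}
\item[(T1)] $|\Eh[\omega_\pm F]-\E[\omega_\pm F]|\le\delta^5$ for both signs and all $F\in\mathcal F$.
\item[(T2)] All samples have $\|z\|\le d$, and $\Eh\one\{|z_j|\le s\}\le2s$ for $j\le m$ and $s\in\mathcal S$.
\item[(T3)] $\widehat G:=\Eh[\bar\chi\,\Phi\Phi^\top]$ has least eigenvalue at least $1/4$.
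\end{itemize}
It computes these quantities to accuracy $\delta^6$ and accepts only if this establishes the conditions.

\subsection{Main Result 2: A Matching Certifier}

\begin{theo}\label{thm:upper}
There are absolute constants $m_0,C_1,C_2$ with the following property. Let the teacher be orthogonal with $m\ge m_0$ and arbitrary nonzero weights. Let $k\in[2,\sqrt m]$ be even and let $n=d^{C_1k}$. The test runs in time $d^{O(k)}$ and accepts uniform inputs with probability at least $1-1/d$. Whenever it accepts, whatever the inputs are:
\begin{enumerate}
\item $\OPT\ge\|\nu^\circ\|/(1+C_2\sqrt{m/k^3})$;
\item if $k\ge m^{1/3}\log^2m$, then $\nu^\circ$ is the unique interpolating measure of minimum norm.
\end{enumerate}
\end{theo}

The proof is in Appendix~\ref{app:upper}. The dual weights are proportional to $(\omega_+-\omega_-)/\tau$. They favor rare samples on which many teacher neurons are slightly atypical at once. This reduces the $L_1$ norm of the weights from order $\sqrt m$ to order $\sqrt{m/k}$. Since $k$ moments determine the mean of a ReLU up to $O(1/k)$, the certificate is then known up to $O(\sqrt{m/k^3})$. Near the teacher's neurons we repeat this estimate at every scale.

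\paragraph{The Cost of Certification}
Theorems~\ref{thm:hard} and~\ref{thm:upper} combine as follows. For the upper bounds, take $k\approx m^{1/3}\log^2m$ and $k\approx m^\alpha/\log^2m$, respectively.

\begin{Cor}
Assume (E) and $d\le\poly(m)$, and let the certifier choose the number of uniform inputs. For orthogonal teachers, the time needed to return $\mathsf c=1$ with probability $1/2$ is $\exp(m^{1/3+o(1)})$. For balanced teachers and $0<\alpha<1/3$, the largest value that can be returned with probability $1/2$ in time $\exp(m^\alpha)$ is $m^{(3\alpha-1)/2+o(1)}$.
\end{Cor}

\section{Conclusion}
In the orthogonal teacher-student model, finding the teacher takes polynomial time, while certifying its optimality takes time $\exp(m^{1/3+o(1)})$ under nearly exponential hardness of LWE. Efficient training cannot tell uniform data from data on which the teacher is not optimal. A proof of polynomial-time global convergence must therefore use some feature of the inputs that cannot be checked efficiently. We have not determined the cost of certification for non-orthogonal teachers, where we have only the lower bound, or the best running time when the sample size is restricted to be polynomial.

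\appendix

\section{Proof of Theorem~\ref{thm:plant} and Its Consequences}\label{app:hard}

We construct inputs in $\R^d$ that look standard Gaussian and normalize them at the end. By homogeneity this does not change $\OPT$. Throughout, $N$ is large, $\beta=\log N$ and $\gamma=\beta\sqrt{N+1}=\sqrt\Gamma$.

As is customary for continuous LWE, we describe the samplers in exact arithmetic. They use only one-dimensional uniform, Gaussian and discrete Gaussian variables. The first $T$ digits of their outputs can be produced with total variation error $e^{-2N}$ in time $\poly(T,n,d,m)$.

\subsection{Preliminaries}
Let $K\le2N$ and $\beta'\ge\beta$. Write $\varphi_{\beta'}$ for the density of $N(0,\beta'^2I_K)$, and put $\vartheta(t)=\sum_{l\in\Z^K}\varphi_{\beta'}(t+l)$ for $t\in(\R/\Z)^K$. Poisson summation gives $|\vartheta-1|\le CNe^{-2\pi^2\beta^2}\le N^{-20}$.

Define a random vector $x=\Lift_{\beta'}(t)$ as follows. With probability $\vartheta(t)/(1+N^{-20})$, draw $X\in t+\Z^K$ with probabilities $\varphi_{\beta'}(X)/\vartheta(t)$ and set $x=X/\beta'$. Otherwise draw $x\sim N(0,I_K)$.

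\begin{Lem}\label{lem:lift}
\begin{enumerate}
\item If $t$ is uniform, then $x\sim N(0,I_K)$.
\item For each $t$, we have $\beta'x\in t+\Z^K$ with probability at least $1-2N^{-20}$. Moreover $\E e^{\xi\inner{\theta}{x}}\le2e^{\xi^2/2}$ for all unit vectors $\theta$ and all $\xi\in\R$.
\item Let $\beta'=\beta$, let $S\in\{0,\pm1\}^K$ have $N+1$ nonzero entries, and let $\psi\in[0,1)$ equal $\inner{S}{t}$ modulo one. Then
\[
\E\,\sigma\Bigl(\frac{\inner{S}{x}}{\sqrt{N+1}}\Bigr)=\mu_0\Bigl(1-\frac{B_2(\psi)}{2\Gamma}\Bigr)+O(\Gamma^{-3/2}),\qquad B_2(\psi)=(\psi-\tfrac12)^2-\tfrac1{12}.
\]
\end{enumerate}
\end{Lem}

\begin{proof}
For uniform $t$, the first branch produces $X$ with sub-density $\varphi_{\beta'}/(1+N^{-20})$. This proves 1. For fixed $t$, the second branch has probability at most $2N^{-20}$. In the first branch, completing the square gives $\E e^{\xi\inner{\theta}{x}}=e^{\xi^2/2}\vartheta(t-\beta'\xi\theta)/\vartheta(t)$. This proves 2.

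For 3 we may condition on the first branch. The coordinates of $X$ are independent. For $|\xi|\le\pi$, Poisson summation gives $\E e^{\pm i\xi X_l}=e^{-\beta^2\xi^2/2}+O(e^{-\pi^2\beta^2/2})$. The variable $Y=\inner{S}{X}$ lies in $\psi+\Z$, so Fourier inversion on $[-\pi,\pi]$ gives
\[
\Pr(Y=y)=\gamma^{-1}\varphi(y/\gamma)+O(N^{-20})\qquad(y\in\psi+\Z).
\]
We use this for $|y|\le\gamma^2$, and the tail bound from 2 otherwise. With $h(u)=u\varphi(u)$ we obtain
\[
\E\sigma(Y/\gamma)=\gamma^{-1}\sum_{l\ge0}h\bigl((l+\psi)/\gamma\bigr)+O(\gamma^{-3}).
\]
Since $h(0)=0$, the Euler--Maclaurin formula evaluates the right side as $\int_0^\infty h-B_2(\psi)h'(0)/(2\gamma^2)+O(\gamma^{-3})$. Finally, $\int_0^\infty h=h'(0)=\mu_0$.
\end{proof}

Next we encode a \emph{phase} $\psi\in\{0,1/2\}$ using secrets $s_1,\dots,s_M\in\{\pm1\}^N$, where $M\le N$. Draw LWE samples $(u,v_1),\dots,(u,v_M)$ for these secrets with a common $u$, as in \cite{PVW}. With $U$ uniform on $[0,1)^{N+M}$, set
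\[
t(\psi)=\bigl((u,-v_1,\dots,-v_M)+U\bigr)/q+(0,\dots,0,\psi,\dots,\psi)\pmod 1,
\]
where $\psi$ is added to the last $M$ coordinates. The first $N$ coordinates of $t(\psi)$ are uniform. For $S_h=(s_h,e_h)\in\Z^{N+M}$ we have
\begin{equation}\label{eq:phase}
\mathrm{dist}\bigl(\inner{S_h}{t(\psi)}-\psi,\Z\bigr)\le\frac1{40}+\frac{N+1}q\le\frac1{20}.
\end{equation}
If all the $v_h$ are replaced by independent uniform elements, then $t(\psi)$ is uniform for either phase.

\subsection{Two Gadgets}
\begin{Def}
Let $0<\kappa\le1$. A \emph{$(\mu,\kappa)$-gadget} consists of a network $g$ on $\R^K$ and two distributions $Q^+,Q^-$ on $\R^K$. We require $\E_{Q^+}g\ge\mu+\kappa$, $\E_{Q^-}g\le\mu-\kappa$, and $\|g-\mu\|_{\psi_2}\le C$ under both distributions.
\end{Def}

The first gadget has a large mean for its norm. It uses $M=N$ secrets and $K=2N$ coordinates. Put
\[
g(x)=\frac1{\sqrt N}\sum_{h=1}^N\sigma\Bigl(\frac{\inner{S_h}{x}}{\sqrt{N+1}}\Bigr),
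\]
and let $Q^+$ and $Q^-$ be the laws of $\Lift_\beta(t(1/2))$ and $\Lift_\beta(t(0))$.

\begin{Lem}[Mean gadget]\label{lem:mean}
This network has norm $\sqrt N$. With probability at least $1-e^{-2N}$ over the secrets, it is a gadget with $\mu=\mu_0\sqrt N$ and $\kappa=\mu/(30\Gamma)$.
\end{Lem}
\begin{proof}
Within distance $1/20$ of $1/2$ we have $B_2\le-0.08$. Within distance $1/20$ of $0$ or $1$ we have $B_2\ge0.11$. The bounds on the means follow from \eqref{eq:phase} and Lemma~\ref{lem:lift}(3).

With the stated probability, the sign matrix $(s_1,\dots,s_N)$ has operator norm at most $C\sqrt N$. Write $x=(x',x'')$ with $x',x''\in\R^N$. Then $x'\mapsto g(x',0)$ is $C$-Lipschitz. The first $N$ coordinates of $t(\psi)$ are uniform and $\vartheta$ is a product over coordinates, so each branch gives $x'$ a sub-density bounded by the standard Gaussian density. Hence $g(x',0)$ has sub-Gaussian deviations of order one. Also $|g(x)-g(x',0)|\le N^{-1}\sum_h|x_h''|$, which has $\psi_2$ norm at most $C$ by Lemma~\ref{lem:lift}(2). Since $|\E g-\mu|\le C\sqrt N/\Gamma$, the claim follows.
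\end{proof}

The second gadget has a constant margin. It is a homogeneous version of the periodic neurons in \cite{SZB,LZZ}.

\begin{Lem}[Wave gadget]\label{lem:wave}
From one secret we obtain a $(0,1/30)$-gadget on $\R^{2N+4}$ whose network has norm at most $C\Gamma$. If the LWE samples are replaced by uniform ones, both of its distributions become standard Gaussian.
\end{Lem}
\begin{proof}
Take $M=1$, and put $z=\inner{S_1}{x}/\sqrt{N+1}$ for $x\in\R^{N+1}$. Let $D=\lceil8\gamma\rceil$ and $\Lambda(u)=\mathrm{dist}(u,\Z)\one\{|u|\le D\}$. This function is continuous, piecewise linear and compactly supported. Hence $\Lambda(u)=\sum_{|l|\le2D}c_l|u-l/2|$ with $|c_l|\le1$. With one more coordinate $w$, define
\[
g_0(w,x)=|w|\,\Lambda(\gamma z/w)=\sum_{|l|\le 2D}c_l\,|\gamma z-lw/2|.
\]
This is a network of norm at most $C\Gamma$, and $0\le g_0\le|w|/2$.

For a phase $\psi$, draw $w\sim N(0,1)$. If $w\in[1/2,1]$, set $x=\Lift_{\beta/w}(t(\psi))$. Otherwise draw $x\sim N(0,I)$. Given $w\in[1/2,1]$, Lemma~\ref{lem:lift}(2) and \eqref{eq:phase} show that with probability at least $0.99$ we have $|z|\le4$ and $\mathrm{dist}(\gamma z/w-\psi,\Z)\le1/20$. So the conditional mean of $g_0$ is at least $0.44w$ for $\psi=1/2$, and at most $0.06w$ for $\psi=0$. The two unconditional means therefore differ by at least $0.38(\varphi(1/2)-\varphi(1))>1/30$.

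Let $g$ be the difference of $g_0$ on two independent copies of $(w,x)$, with the same secret. Use phases $(1/2,0)$ for $Q^+$ and $(0,1/2)$ for $Q^-$. The last assertion follows from Lemma~\ref{lem:lift}(1).
\end{proof}

\subsection{Steering by Feedback}
\begin{Lem}\label{lem:feedback}
Let $0<\eta\le1/2$ and $0<\kappa\le1$. There are $L=O(N\kappa^{-2}\log(1/\eta))$ and weights $c_1,\dots,c_L>0$ with $\sum_lc_l\le1$ such that the following holds. Suppose we are given $L$ gadgets with parameters $(\mu,\kappa)$, and a target $v$ with $|v-\mu|\le\kappa/2$. We can draw block $l$ from $Q_l^+$ or $Q_l^-$, choosing the sign efficiently from $v$ and the earlier outputs $g_1,\dots,g_{l-1}$, so that
\[
\Bigl|\sum_{l=1}^Lc_lg_l-v\Bigr|\le\eta(1+|v|)
\]
with probability at least $1-2L^2e^{-4N}$.
\end{Lem}

\begin{proof}
Let $H=C'N/\kappa$ with a large constant $C'$. Put $\zeta=\kappa/(4H)$, $c_l=\zeta(1-\zeta)^{l-1}$ and $L=\lceil\zeta^{-1}\log(1/\eta)\rceil$. The normalized error $W_l=c_{l+1}^{-1}\sum_{i\le l}c_i(g_i-v)$ satisfies
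\[
W_0=0,\qquad(1-\zeta)W_l=W_{l-1}+g_l-v.
\]
Use $Q_l^-$ if $W_{l-1}>1$, and $Q_l^+$ if $W_{l-1}<-1$. Either choice is allowed in between, so finite precision suffices.

Suppose that $W$ first exceeds $H$ at time $l_2$. Let $l_1<l_2$ be the last earlier time with $W_{l_1}\le1$, and put $h=l_2-l_1$. Summing the recursion gives
\[
\sum_{l_1<l\le l_2}(g_l-v)\ge(1-\zeta)H-1-(h-1)\kappa/4.
\]
The conditional mean of the first summand is at most $C$. The conditional mean of each later summand is at most $-\kappa/2$. So the sum of the corresponding martingale differences is at least $H/2+h\kappa/4$. For fixed $l_1,l_2$, the sub-Gaussian Azuma inequality bounds the probability of this by
\[
\exp\bigl(-c(H/2+h\kappa/4)^2/h\bigr)\le\exp(-cH\kappa/2)\le e^{-4N}.
\]
We take a union bound over $(l_1,l_2)$ and argue in the same way for $-W$. On the remaining event $|W_L|\le H$, and
\[
\Bigl|\sum_lc_lg_l-v\Bigr|\le c_{L+1}H+(1-\zeta)^L|v|\le\eta(1+|v|).\qedhere
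\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:plant}}
We use the Kashin--Tzafriri theorem (see \cite{Tropp}). It states that a matrix with unit columns and stable rank $r$ has at least $c_0r$ columns that form a submatrix of operator norm at most $C$. Here $c_0\in(0,1]$ and $C$ are absolute constants.

Among these columns choose a set $F$ of $m'=\lfloor c_0r/2\rfloor$ teacher neurons of the same sign. We may assume that the sign is positive. Put $\nu_F=\sum_{j\in F}\delta_{\theta_j^\circ}$ and $y_F=f(x;\nu_F)$. This function of $x$ is $C\sqrt{m'}$-Lipschitz, so for Gaussian $x$,
\begin{equation}\label{eq:conc}
|y_F-\mu_0m'|\le C\sqrt{m'N}\quad\text{with probability at least }1-e^{-4N}.
\end{equation}

The orthogonal complement of the directions in $F$ has dimension at least $r/2$. In it we reserve mutually orthogonal blocks for the gadgets below, and a further two-dimensional plane. Each gadget has its own independent secrets. The secrets are shared by all samples and are the only randomness in the choice of $Q$. To draw a sample, first draw all coordinates outside the gadget blocks as standard Gaussians. This determines $y_F$. Then fill the blocks in two stages. If a target falls outside its permitted interval, we still apply the same feedback rule.

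\paragraph{Stage 1.}
Let $A=m'/\bigl(\sqrt N(1+\frac1{120\Gamma})\bigr)$. Apply Lemma~\ref{lem:feedback} to mean gadgets, with $v=y_F/A$ and $\eta=1/r$. On the event \eqref{eq:conc},
\[
v=\mu\Bigl(1+\frac1{120\Gamma}\Bigr)\bigl(1+O(\sqrt{N/r})\bigr).
\]
Since $N\Gamma^2=o(r)$, we have $|v-\mu|\le\mu/(60\Gamma)=\kappa/2$, as required. The network $A\sum_lc_lg_l$ has norm at most $m'/(1+\frac1{120\Gamma})$. It differs from $y_F$ by at most $A(1+\sqrt N)/r\le1$. This stage uses $O(N\Gamma^2\log r)=o(r)$ coordinates.

\paragraph{Stage 2.}
Let $y'$ be the remaining error, so that $|y'|\le R:=1$. Apply Lemma~\ref{lem:feedback} to wave gadgets, with $v=y'/(60R)$ and $\eta=e^{-10N}$. The network $60R\sum_lc_lg_l$ has norm $O(R\Gamma)$ and differs from $y'$ by $O(Re^{-10N})$. This stage uses $O(N^3)=o(r)$ coordinates.

\paragraph{Proof of (b).}
The two networks depend only on the secrets, so they are the same for all samples. Lemma~\ref{lem:exact}, applied in the reserved plane, removes the remaining errors at a cost $O(Re^{-3N})$. By a union bound over the gadgets and the $n\le e^N$ samples, all these events hold with probability at least $1-e^{-N}$. Since $\Gamma^2=o(r)$, we obtain a measure $\nu'$ that agrees with $\nu_F$ on the sample and satisfies
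\[
\|\nu'\|\le m'\bigl(1-1/(200\Gamma)\bigr).
\]
The measure $\nu^\circ+a_{\min}(\nu'-\nu_F)$ interpolates the labels. Its norm is at most $\|\nu^\circ\|-a_{\min}m'/(200\Gamma)$.

\paragraph{Balanced teachers.}
Omit Stage 1. Place the blocks of Stage 2 and the plane in the span of $O(N^3)$ teacher directions, half of each sign. Keep these teacher neurons in the network. The total output $y'$ of the other teacher neurons has mean zero and is $\sqrt m$-Lipschitz. Hence $|y'|\le R:=C\sqrt{mN}$ with probability at least $1-e^{-4N}$. Stage 2 and Lemma~\ref{lem:exact} now give $\OPT\le C(N^3+R\Gamma)\le C\Gamma\sqrt{mN}$, because $N^3\le m$.

\paragraph{Proof of (a).}
There are at most $r$ secrets. Order them by block. Starting from the last, replace the LWE labels of one secret at a time by independent uniform elements of $\Z_q$. Once all labels of a block have been replaced, that block is standard Gaussian whatever its phase, and hence independent of everything drawn before it. The final hybrid is $N(0,I_d)^{\otimes n}$.

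Two consecutive hybrids can be simulated from at most $2n$ challenge samples for the one secret in which they differ. The simulator draws all earlier secrets itself. It can therefore generate the earlier blocks and compute the phases of the current block, which depend only on coordinates drawn before it. In the current block it takes $u$ and one label from the challenge and supplies the other labels itself. The later blocks are independent Gaussians. Summing the advantages over the hybrids proves (a). \qed

\subsection{Proofs of Theorem~\ref{thm:hard} and Corollary~\ref{cor:train}}
\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Choose $\alpha<\alpha'<\min\{1/3,\alpha+\varepsilon/2\}$ and $N=\lceil r^{\alpha'}\rceil$. We have $n\le e^N$. With the teacher hard-wired, the certifier is a circuit whose size $T$ satisfies $(Tndm)^C\le\exp(N^b)$ for some $b<1$. Under (E), the advantage in Theorem~\ref{thm:plant}(a) is therefore $o(1)$.

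On samples from $Q$, part (b) and the definition of a certifier force $\mathsf c<1$ with probability $1-o(1)$. For a balanced teacher they force $\mathsf c\le C\Gamma\sqrt{N/m}\le m^{(3\alpha-1)/2+\varepsilon}$. By (a), the same holds on uniform inputs. For polynomial time, take $\alpha=0$ in the choice of $\alpha'$ and use (P).
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:train}]
Take $N=\lceil m^{\varepsilon/10}\rceil$. On uniform inputs, Proposition~\ref{prop:honest} gives $J_\lambda(\widehat\nu)\ge\lambda m(1-m^{-\varepsilon/3})$ with probability $1-o(1)$. A polynomial-size circuit can run the algorithm and evaluate $J_\lambda(\widehat\nu)/(\lambda m)$ to accuracy $1/m$. So on samples from $Q$ we have $J_\lambda(\widehat\nu)\ge\lambda m(1-3m^{-\varepsilon/3})$ with probability $1-o(1)$.

On the other hand, Theorem~\ref{thm:plant}(b) gives $\min J_\lambda\le\lambda m(1-m^{-\varepsilon/9})$. In the balanced case it gives $\min J_\lambda\le\lambda m^{1/2+\varepsilon/5}$. This proves both ratios, and also the bound on $\|\nu^*\|\le J_\lambda(\nu^*)/\lambda$.

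Finally, for the function $p_0$ in \eqref{eq:p0} we have $\E[p_0(f^\circ-f(\cdot\,;\nu^*))]\ge m-\|\nu^*\|\ge m/2$ and $\E p_0^2\le Cm$. Hence $\E(f^\circ-f(\cdot\,;\nu^*))^2\ge cm\ge c\,\E(f^\circ)^2$ under the Gaussian distribution. By homogeneity, the ratio of these two errors is the same on the sphere.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

We use the notation of Section~\ref{sec:upper}. Since $\tau\le m^{-1/4}$, we may assume that $\tau$ is smaller than any given absolute constant. Put $B=1/(2\tau\mu_0)$, so that $B/k\asymp\sqrt{m/k^3}$.

\subsection{The Population Certificate}
Let $P_\pm$ have density $L_\pm$ with respect to $N(0,I_d)$, and write $\E_\pm$ for its expectation. For $\theta\in\sd$ define
\[
\eta(\theta)=B(\E_+-\E_-)\sigma(\inner{\theta}{z}),\qquad\rho=\rho(\theta)=\Bigl(1-\max_{j\le m}\theta_j^2\Bigr)^{1/2}.
\]

\begin{Lem}\label{lem:pop}
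The measures $P_\pm$ are product probability measures with symmetric factors. Under either of them, for every unit vector $w$, the variable $\inner{w}{z}$ has density at most $C$ and $\psi_2$ norm at most $C$. Moreover:
\begin{enumerate}
\item $\eta(e_j)=b_j$ and $|\eta(\theta)|\le1-\rho^2/2$;
\item if $\rho\le1/2$ and $\theta_j=\sqrt{1-\rho^2}$ for some $j\le m$, then $0\le b_j\eta(\theta)\le\theta_j$.
\end{enumerate}
\end{Lem}

\begin{proof}
The polynomial $\He_8-\He_4^2/2$ is bounded below, and $1\pm u+u^2/2\ge1/2$. So each factor of $L_\pm$ is positive. Each factor is even and has Gaussian mean one. With $u_j=\tau\xi^4\theta_j^4$ we have
\[
\E_\pm e^{i\xi\inner{\theta}{z}}=e^{-\xi^2/2}\prod_{j\le m}(1\mp b_ju_j+u_j^2).
\]
The moment generating function is the same product times $e^{\xi^2/2}$. Put $v_j=u_j+u_j^2$. For $\tau\le1/80$ we have $1+v_j\le e^{\xi^2\theta_j^2/4}$, so the product is at most $e^{\xi^2/4}$. This gives the sub-Gaussian bound, and Fourier inversion gives the density bound.

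A symmetric variable $Y$ satisfies $\E\sigma(Y)=\frac1\pi\int_0^\infty(1-\E e^{i\xi Y})\xi^{-2}d\xi$. Hence
\[
\eta(\theta)=\frac B\pi\int_0^\infty\frac{e^{-\xi^2/2}}{\xi^2}\Bigl[\prod_j(1+b_ju_j+u_j^2)-\prod_j(1-b_ju_j+u_j^2)\Bigr]d\xi.
\]
Expand the products. The terms involving at most one index sum to $2\sum_jb_ju_j$, and they contribute exactly $\sum_jb_j\theta_j^4$. The other terms are bounded by $2e^{\xi^2/4}\sum_{j<l}v_jv_l$. We have $v_j\le\tau\theta_j^4(\xi^4+\xi^8)$. Also $\sum_{j<l}\theta_j^4\theta_l^4\le\rho^4$, because each pair contains an index other than the maximizing one. Therefore
\[
\Bigl|\eta(\theta)-\sum_{j\le m}b_j\theta_j^4\Bigr|\le C\tau\rho^4.
\]
Assertion 1 follows from $\sum_{j\le m}\theta_j^4\le1-\rho^2$. In case 2 we get $|b_j\eta(\theta)-\theta_j^4|\le2\rho^4$. It remains to note that $2\rho^4\le\theta_j^4$ and $\theta_j^4+2\rho^4\le\theta_j^2\le\theta_j$.
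\end{proof}

\subsection{The Test Accepts Uniform Inputs}
We have $\E L_\pm^4\le(1+C\tau^2)^m\le e^{Ck}$, and $\E F^4\le(Ck)^{2k}$ for $F\in\mathcal F$. Thus the test involves $d^{O(k)}$ empirical means, including the entries of $\widehat G$, each of a variable with second moment $d^{O(k)}$. For large $C_1$, Chebyshev's inequality shows that all of them are within $\delta^5/2$ of their expectations with probability at least $1-1/(2d)$. This gives (T1) and the second part of (T2). The first part of (T2) fails with probability at most $ne^{-d^2/4}\le1/(2d)$.

For (T3), group the entries of $\Phi$ by their parities under sign changes of the coordinates. Different groups are orthogonal in $L_2$. The groups with more than one element are $\{|z_j|\}_{j\le m}$ and the pairs $\{\sgn(z_j)z_l,\sgn(z_l)z_j\}$. In each of them the Gram matrix has diagonal entries $1$ and off-diagonal entries $2/\pi$. So the least eigenvalue of $\E\Phi\Phi^\top$ is at least $1-2/\pi>1/3$. Inserting $\bar\chi$ changes this matrix by at most $Cmd\sqrt{m\delta}=o(1)$ in operator norm. This gives (T3).

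Each expectation in (T1) is a product of one-dimensional integrals, so the running time is $d^{O(k)}$.

From now on the sample is arbitrary and satisfies (T1)--(T3).

\subsection{Global Evaluation}
Put $p=B(\omega_+-\omega_-)$ and $\widehat\eta(\theta)=\Eh[p\,\sigma(\inner{\theta}{z})]$.

\begin{Lem}\label{lem:global}
We have $\sup_\theta|\widehat\eta(\theta)-\eta(\theta)|\le CB/k$. Every entry of
\[
\Delta:=\Eh[p\,\Phi]-(0,2b_1e_1,\dots,2b_me_m)
\]
is at most $Cd^{1-2k}$ in absolute value.
\end{Lem}
\begin{proof}
Consider the laws of $\inner{\theta}{z}$ under the positive measures $\Eh[\omega_\pm\,\cdot\,]$ and $\E[\omega_\pm\,\cdot\,]$. By (T1), their moments up to order $k$ differ by at most $d^k\delta^5\le e^{-k}$. The second measure is dominated by $P_\pm$. By Lemmas~\ref{lem:pop} and~\ref{lem:moment}, the two integrals of $\sigma$ differ by at most $C/k$.

We have $P_\pm(\bar\chi\ne1)\le Cm\delta$. So removing $\bar\chi$ changes the integral of a function with bounded second moment by at most $C\sqrt{m\delta}\le Cd^{1/2-2k}$. This proves the first claim. By symmetry and $\eta(e_j)=b_j$, we have $B(\E_+-\E_-)\Phi=(0,2b_1e_1,\dots,2b_me_m)$. The second claim follows from (T1), the same cutoff estimate, and $B\le C\sqrt d$.
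\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}(1)]
Since $\sigma(z_j)=(z_j+|z_j|)/2$, the bound on $\Delta$ gives $\widehat\eta(e_j)=b_j+O(d^{-3})$. For an interpolating measure $\nu$,
\[
(1+CB/k)\|\nu\|\ge\int\widehat\eta\,d\nu=\int\widehat\eta\,d\nu^\circ\ge(1-Cd^{-3})\|\nu^\circ\|.
\]
The claim follows because $Cd^{-3}\le\min\{1/2,B/k\}$.
\end{proof}

\subsection{Local Evaluation}
Assume now that $k\ge m^{1/3}\log^2m$, and put $A=\log k$. Then $A^2B/k\le C/\log m$. Let $\theta=\theta_je_j+\rho w$, where $j\le m$, $w\perp e_j$ is a unit vector, $\theta_j=\sqrt{1-\rho^2}$ and $\rho\le1/A$. For $z_j\neq0$, split the neuron into a part that is linear in $\theta$ and a remainder:
\begin{equation}\label{eq:split}
\sigma(\inner{\theta}{z})=\tfrac12\inner{\theta}{z+z^{(j)}}+h(z),\qquad h(z)=\sigma(\rho t-\theta_j|z_j|),\quad t=-\inner{w}{z^{(j)}}.
\end{equation}
Under $P_\pm$, the variable $t$ is independent of $z_j$ and has the law of $\inner{w}{z}$.

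\begin{Lem}\label{lem:local}
If $\delta^3\le\rho\le1/A$, then $b_j\Eh[p\,h]\le CAB\rho^2/k$.
\end{Lem}
\begin{proof}
Choose $s\in\mathcal S$ with $A\rho\le s<2A\rho$.

\emph{Samples with $|z_j|\le s$.} We have $h=\rho\,\sigma(Y)$ with $Y=t-(\theta_js/\rho)(|z_j|/s)$. Consider the laws of $Y$ under $s^{-1}\Eh[\omega_\pm\one\{|z_j|\le s\}\,\cdot\,]$ and under its population version. By (T1), their moments up to order $k$ differ by at most $(\sqrt d+2A)^k\delta^5/s\le e^{-k}$. By Lemma~\ref{lem:pop} and independence, the population law has density at most $C$ and $k$-th moment at most $(C\sqrt k)^k$. Lemma~\ref{lem:moment} shows that these samples contribute at most $C\rho s/k\le CA\rho^2/k$ to $|(\Eh-\E)[\omega_\pm h]|$.

\emph{Samples with $|z_j|>s$.} Let $\ell=\lceil A\rceil$, so that $2\ell\le k$. Split this region into the shells $2^is<|z_j|\le2^{i+1}s$ for $2^is<1$, and a last shell $|z_j|>2^is=1$. By Lemma~\ref{lem:pop} and (T1), the integral of $\omega_\pm t^{2\ell}$ over shell $i$ is at most $2^is(C\ell)^\ell$ under both $\E$ and $\Eh$. On that shell $v:=\theta_j|z_j|/\rho\ge2^{i-1}A$, and $\sigma(t-v)\le t^{2\ell}v^{1-2\ell}$. So the contribution to either integral of $\omega_\pm h$ is at most
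\[
\rho s(C\ell)^\ell\sum_{i\ge0}2^i(2^{i-1}A)^{1-2\ell}\le CA^2\rho^2(C/A)^\ell\le\rho^2/k.
\]

\emph{The cutoff.} We have
\[
|\bar\chi(z)-\chi(\rho)|\le\frac{|\log(|z_j|/\rho)|}{\log(1/\delta)}+\one\{|z_l|\le\delta\text{ for some }l\le m,\ l\ne j\}.
\]
For the first term we use $\E_\pm[h\mid z_j]\le C\rho e^{-cz_j^2/\rho^2}$ and the bounded density of $z_j$. Its integral against $h$ is at most $C\rho^2/\log(1/\delta)$. For the second term, integrating $h$ over $z_j$ gives at most $C\rho^2\inner{w}{z}^2$, and the Cauchy--Schwarz inequality then gives $C\rho^2\sqrt{m\delta}$. Hence $|\E[\omega_\pm h]-\chi(\rho)\E_\pm h|\le C\rho^2/k$.

By \eqref{eq:split}, $B(\E_+-\E_-)h=\eta(\theta)-b_j\theta_j$. The three estimates together give
\[
b_j\Eh[p\,h]\le\chi(\rho)\bigl(b_j\eta(\theta)-\theta_j\bigr)+CAB\rho^2/k.
\]
The first term is nonpositive by Lemma~\ref{lem:pop}(2).
\end{proof}

\subsection{The Exact Certificate}
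\begin{proof}[Proof of Theorem~\ref{thm:upper}(2)]
We correct $p$ by least squares, as for the pre-certificate in \cite{AS}. Let
\[
p'=-\bar\chi\,\Phi^\top\widehat G^{-1}\Delta,\qquad\eta^*(\theta)=\Eh[(p+p')\sigma(\inner{\theta}{z})].
\]
Then $\Eh[(p+p')\Phi]=(0,2b_1e_1,\dots,2b_me_m)$ exactly. In particular, $\eta^*$ is even and $\eta^*(\pm e_j)=b_j$. By (T2), (T3) and Lemma~\ref{lem:global}, we have $|p'|\le Cd^{4-2k}$ on the sample, and therefore $\sup|\eta^*-\eta|\le CB/k$. We claim that $|\eta^*(\theta)|<1$ whenever $\rho(\theta)>0$.

If $\rho>1/A$, then $|\eta^*(\theta)|\le1-1/(2A^2)+CB/k<1$.

If $0<\rho\le1/A$, we may assume by evenness that $\theta$ is as in \eqref{eq:split}. Lemma~\ref{lem:pop}(2) gives $b_j\eta^*(\theta)\ge-CB/k>-1$. For the other side,
\[
b_j\eta^*(\theta)=\theta_j+b_j\Eh[(p+p')h].
\]
On the sample, $0\le h\le\rho d\,\one\{|z_j|\le2\rho d\}$. When $\rho<\delta^3$, the function $h$ vanishes at every sample with $\bar\chi\neq0$, so $b_j\eta^*(\theta)=\theta_j<1$. When $\rho\ge\delta^3$, condition (T2) gives $\Eh|p'h|\le Cd^{6-2k}\rho^2$. Lemma~\ref{lem:local} then gives
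\[
b_j\eta^*(\theta)\le1-\rho^2\bigl(\tfrac12-CAB/k-Cd^{6-2k}\bigr)<1.
\]
This proves the claim.

Every interpolating measure $\nu$ now satisfies $\|\nu\|\ge\int\eta^*d\nu=\int\eta^*d\nu^\circ=\|\nu^\circ\|$. Equality forces $\nu$ to be supported on $\{\pm e_j:j\le m\}$. By (T3), the $2m$ functions $\sigma(\pm z_j)=(|z_j|\pm z_j)/2$ are linearly independent on the sample. Hence $\nu=\nu^\circ$.
\end{proof}

\section{Auxiliary Lemmas}\label{app:aux}

\begin{Lem}[Moments determine the mean of a ReLU]\label{lem:moment}
Let $k\ge2$ be even and $K\ge1$. Let $\mu$ and $\widehat\mu$ be finite positive measures on $\R$ whose moments of orders $0,\dots,k$ differ by at most $e^{-k}$. Suppose that $\mu$ has density at most $K$ and $\int y^kd\mu\le(K\sqrt k)^k$. Then $|\int\sigma\,d(\widehat\mu-\mu)|\le CK^3/k$.
\end{Lem}
\begin{proof}
Let $\phi$ be the probability density proportional to $(\sin(u/4)/u)^4$, and put $F=\sigma*\phi$. Then
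\[
0\le F(u)-\sigma(u)=\int_{|u|}^\infty(v-|u|)\phi(v)\,dv\le\frac C{1+u^2}.
\]
For a large constant $C'$, the integrable function
\[
G(u)=C'\Bigl(\frac{\sin^2(u/2)}{u^2}+\frac{\cos^2(u/2)}{(u-\pi)^2}\Bigr)
\]
therefore satisfies $F-G\le\sigma\le F$. The Fourier transforms of $\phi$ and $G$ are bounded and supported in $[-1,1]$. Also $0\le F'\le1$ and $F''=\phi$. So for $H\in\{F,F-G\}$, the value $H(0)$ and all derivatives of $H$ of positive order are bounded by one absolute constant.

Put $\Omega=\sqrt k/(e^2K)$. Taylor's formula gives
\[
\Bigl|\int H(\Omega y)\,d(\widehat\mu-\mu)\Bigr|\le Ce^{\Omega-k}+C\frac{(\Omega K\sqrt k)^k}{k!}\le Ce^{-k/2}.
\]
Moreover $\int G(\Omega y)\,d\mu\le CK/\Omega$. Since $\sigma(\Omega y)=\Omega\sigma(y)$, we obtain $\Omega\,|\int\sigma\,d(\widehat\mu-\mu)|\le Ce^{-k/2}+CK/\Omega$, which implies the claim.
\end{proof}

\begin{Lem}[Exact interpolation of small errors]\label{lem:exact}
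Take $n\le e^N$ independent standard Gaussian points in $\R^2$. With probability at least $1-Ce^{-2N}$, every assignment of values in $[-1,1]$ to these points is interpolated by a network of norm at most $Ce^{7N}$.
\end{Lem}
\begin{proof}
Use polar coordinates $(R,\phi)$ and put $\epsilon=e^{-4N}$. With the stated probability, all radii are at least $e^{-2N}$ and all angles are $\epsilon$-separated modulo $\pi$. The function
\[
R\bigl(|\sin(\phi-\phi_i+\epsilon)|+|\sin(\phi-\phi_i-\epsilon)|-2\cos\epsilon\,|\sin(\phi-\phi_i)|\bigr)
\]
is a network of norm at most $8$. It equals $2R_i\sin\epsilon\ge e^{-6N}$ at point $i$ and vanishes at the other points. A linear combination of these $n$ networks proves the claim.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:honest}]
Rescale the inputs to Gaussian vectors and choose coordinates as in Section~\ref{sec:upper}. For $g\sim N(0,1)$ we have $\E[\He_4(g)\sigma(g)]=-\mu_0$. Hence, for $\theta\in\sd$,
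\begin{equation}\label{eq:p0}
p_0(z):=-\frac1{\mu_0}\sum_{j\le m}a_j\He_4(z_j)\quad\text{satisfies}\quad\E[p_0\,\sigma(\inner{\theta}{z})]=\sum_{j\le m}a_j\theta_j^4\in[-1,1].
\end{equation}
By independence, $\E p_0^4\le Cm^2$, so $\E[p_0^2\|z\|^2]\le Cmd$. Put $D=\sup_\theta|(\Eh-\E)[p_0\sigma(\inner{\theta}{z})]|$ and $P^2=\Eh[p_0^2\|z\|^2]$. Symmetrization and the contraction inequality give $D=O_p(\sqrt{md/n})$. Markov's inequality gives $P^2=O_p(md)$.

Let $\nu$ have root mean square error $\mathcal E$ on the original inputs on the sphere. Then
\[
(1-D)m\le\Eh[p_0f^\circ]\le(1+D)\|\nu\|+P\mathcal E,
\]
so $\|\nu\|+P\mathcal E\ge(1-2D)m$. Taking $\mathcal E=0$ proves the bound on $\OPT$. In general $\lambda P\mathcal E\le\mathcal E^2/2+\lambda^2P^2/2$, which gives $J_\lambda(\nu)\ge\lambda m(1-2D)-\lambda^2P^2/2$.
\end{proof}

\end{document}
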